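# False Discovery Proportion Control under Arbitrary Additive Noise

Claude

*Autonomous unpublished manuscript*

Xie, Cai, Maris and Li [14] showed that the joint local false discovery rate is the optimal statistic for controlling the marginal FDR with dependent data. That guarantee is an average over repeated experiments. Under dependence, the false discovery proportion (FDP) of a single experiment can be far from its average.

We show that for the joint oracle this discrepancy vanishes, whatever the distribution of the noise. The effects must be i.i.d., the noise must be additive and independent of them, the expected number of signals must diverge, and the non-null proportion must stay bounded below $1/2$. Unless that proportion tends to zero, the effect distribution must also be fixed and either be discrete or have an absolutely continuous component. Then the oracle step-up rule controls the realized FDP asymptotically whenever it makes a non-negligible number of rejections. No rule attains a lower FDP level with materially more true discoveries. The constant $1/2$ cannot be increased. For sparse signals we also give a finite-sample bound, and a procedure that controls the FDP under unknown noise when a lower bound on the signal intensity is known.

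Let $\theta_1,\dots,\theta_m$ be i.i.d. Bernoulli$(p)$. Independently, let $\mu_1,\dots,\mu_m$ be i.i.d. with law $G$, where $G(\{0\})=0$. The effect vector $\beta=\mu\circ\theta$ has i.i.d. entries with law $\pi=(1-p)\delta_0+pG$, and $s=mp$ is the expected number of signals. We observe
$$X=B\beta+W,$$
where $B$ is any known matrix with $m$ columns. The model of [13, 14] is the case $B=I$, $W\sim N(0,\Sigma)$. Regression with an arbitrary design is also included. Unless stated otherwise, all parameters may depend on $m$.

**Assumption (A).** $mp\to\infty$ and $\limsup p<1/2$.

**Assumption (B).** Either $p\to0$, or $G$ does not depend on $m$ and is purely atomic or has a nonzero absolutely continuous component.

**Assumption (C).** $W$ is independent of $(\theta,\mu)$.

**Remark.** The corrected Theorem 6 in [13] allows any positive definite correlation matrix, but needs normal noise and signals of size at least a multiple of $(\log m)^{1/2}$. It concludes that the marginal and joint statistics agree in the limit at each fixed coordinate. When $p\to0$, both tend to 1 in probability in any case, so that conclusion does not determine the FDP. Here signals may be weak, and $W$ need have no density, moments or mixing property.

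Put $T_{OR,i}=\mathrm{pr}(\theta_i=0\mid X)$. A procedure is a possibly randomized rejection set $R=R(X)$. It makes $\mathrm{TP}(R)=\sum_{i\in R}\theta_i$ true and $V(R)=|R|-\mathrm{TP}(R)$ false discoveries, and $\mathrm{FDP}(R)=V(R)/(|R|\vee1)$. Define
$$\mathcal E(R)=\frac{\left|V(R)-\sum_{i\in R}T_{OR,i}\right|}{s+|R|}.$$

**Theorem 1.** *Under Assumptions (A), (B) and (C), for every $\epsilon>0$,*
$$\lim_{m\to\infty}\ \sup_{B,W,R}\ \mathrm{pr}\{\mathcal E(R)>\epsilon\}=0,$$
*where the supremum is over all designs, noise laws and procedures.*

**Theorem 2.** *Suppose that Assumption (C) holds and $\kappa=p+s^{-1/2}\le1/3$. There is an absolute constant $C$ such that, for all $m,G,B,W,R$ and $0<\epsilon<1$,*
$$\mathrm{pr}\{\mathcal E(R)>\epsilon\}\le C\epsilon^{-4}\kappa\log(1/\kappa).$$

Fix $0<\alpha<1$. The step-up rule $R_\alpha$ of [11, 14] rejects the $j$ hypotheses with the smallest $T_{OR,i}$, where $j$ is the largest integer for which these values average at most $\alpha$.

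**Theorem 3.** *Under Assumptions (A), (B) and (C), for every $\epsilon>0$, the following probabilities tend to zero uniformly in $B$, $W$ and $R$:*
$$\mathrm{pr}\{|R_\alpha|\ge\epsilon s,\ \mathrm{FDP}(R_\alpha)>\alpha+\epsilon\},\qquad \mathrm{pr}\{\epsilon s\le|R_\alpha|<m,\ \mathrm{FDP}(R_\alpha)<\alpha-\epsilon\},$$
$$\mathrm{pr}\{\mathrm{FDP}(R)\le\alpha-\epsilon,\ \mathrm{TP}(R)>\mathrm{TP}(R_\alpha)+\epsilon s\}.\tag{1}$$

The competitor in (1) need not control any error rate. It cannot beat the oracle even on an event of small fixed probability.

**Remark.** The FDP of marginal rules can remain random in the limit under strong correlation [6, 7]. Nie and Wu [10] found the optimal tradeoff under high-probability FDP control for independent statistics. Basu et al. [3] proved that the local fdr ranking is optimal for exceedance control with independent or equicorrelated normal statistics, and showed that exact optimality can fail for other covariances. Theorem 3 gives asymptotic optimality with no condition on the law of the noise.

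Theorem 1 is a form of replica symmetry of the posterior. General results of that kind first give the statistician some extra information [2, 9], or apply where a limiting free energy is differentiable [4]. Our proof uses the pinning device of [9]. Its main task is to show that the extra information changes nothing, which is false when $p\ge1/2$.

**Theorem 4.** *Let $B=I$.*

*(i) Fix $1/2\le p<1$ and $0<\alpha<1-p$. There are a law $G$ on $\{1,2\}$ and noise laws satisfying (C) such that $|R_\alpha|/m\to1/2$ in probability, while $\mathrm{FDP}(R_\alpha)$ converges in law to a nondegenerate variable with values $0$ and $2(1-p)$. For $p=1/2$ one can take $G=\delta_1$.*

*(ii) Let $G=\delta_1$, $0<\alpha\le1/4$, $p\to0$ and $s\to\infty$. There are noise laws satisfying (C) and an absolute constant $c>0$ such that, for large $m$,*
$$\mathrm{pr}\{|R_\alpha|\ge\lfloor s\rfloor,\ \mathrm{FDP}(R_\alpha)\ge2/3\}\ge c\,\alpha s^{-1/2}.$$

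**Remark.** When $G=\delta_1$ we may exchange $\theta$ and $1-\theta$. For this $G$ and fixed $p\in(0,1)$, the conclusion of Theorem 1 therefore holds if and only if $p\ne1/2$. By (ii), Theorem 2 is sharp up to its logarithm when $p=O(m^{-1/3})$ and $\epsilon\le1/5$ is fixed.

Computing $T_{OR,i}$ requires the true noise law. With sparse signals, validity can be had without it. We add artificial signals and count how many are found, as in the injection tests of astronomy [5]. Take a working pair $(p,G)$, constants $0<\epsilon\le1/4$ and $1\le k\le s=mp$, and any $M$ rules for ranking the hypotheses.

1. Independently of everything else, draw $\xi_1,\dots,\xi_m$ i.i.d. from $(1-k/m)\delta_0+(k/m)G$. Set $A=\{i:\xi_i\ne0\}$ and $X'=X+B\xi$.
2. Apply the $M$ rules to $X'$. For each initial segment $S$ of each ranking, compute
$$\hat N(S)=(1-2\epsilon)(s/k)\,|S\cap A|-2\epsilon s.$$
3. Among the segments with $\hat N(S)\ge(1-\alpha)|S\setminus A|$, choose one that maximizes $\hat N$, and reject $\hat R=S\setminus A$. If there is none, reject nothing.

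**Theorem 5.** *Suppose that Assumption (C) holds.*

*(i) If the true pair $(p^*,G^*)$ satisfies $p^*G^*\ge pG$ as measures and $p^*\le\epsilon/8$, then for every design and noise law,*
$$\mathrm{pr}\{\mathrm{FDP}(\hat R)>\alpha\}\le(M+1)e^{-\epsilon^2k}.$$

*(ii) Suppose that $(p,G)$ is the true pair and that one rule ranks by the function $T_{OR,i}(\cdot)$ of the true model. If $\epsilon\to0$, $\epsilon^2k-\log M\to\infty$ and $k\kappa\to0$, then for every $\eta>0$,*
$$\sup_R\ \mathrm{pr}\{\mathrm{FDP}(R)\le\alpha-\eta,\ \mathrm{TP}(R)>\mathrm{TP}(\hat R)+\eta s\}\to0.$$

**Remark.** Suitable $\epsilon$ and $k$ exist whenever $\kappa\log(2M)\to0$. Some lower bound on the signal intensity is unavoidable in (i), since otherwise pure noise could imitate any data. We make no claim about the cost of computing $T_{OR,i}$. For fixed $p$, Theorem 1 gives no rate, and it leaves open the laws $G$ that are singular but not purely atomic.

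In the proofs, $q_i=q_i(X)=1-T_{OR,i}$, $|\theta|=\sum_i\theta_i$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The vector $\beta_J$ is $\beta$ with the entries outside $J$ set to zero. In Theorems 1 and 2 we may take $R$ nonrandomized, by conditioning on its random seed.

**Proof of Theorem 1.** Take any sequence of designs, noise laws and procedures. By passing to subsequences, we may assume that $p$ converges. If the limit is zero, the result follows from Theorem 2, which is proved separately below. So assume that $G$ is fixed, $p<1/2$, and the limit lies in $(0,1/2)$.

Label the hypotheses in a uniformly random order, independent of everything else. All conditional probabilities below are also conditional on this order, while expectations average over it.

1\) We first place $X$ in a two-sided chain of experiments. Let $\tilde\beta$ be an independent copy of $\beta$. For a set $J$ of $n$ labels and $i\notin J$, define
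$$q_i^{-J}=\mathrm{pr}(\theta_i=1\mid X-B\beta_J),\qquad q_i^{+J}=\mathrm{pr}(\theta_i=1\mid X+B\tilde\beta_J),$$
and $D_m(\pm n)=E(\theta_i-q_i^{\pm J})^2$.

We use the following fact repeatedly. If one observation is a function of another and of independent randomness, the mean squared difference of the two posterior means equals the difference of their mean squared errors. In particular, $D_m$ is nondecreasing. Pass to a subsequence along which $D_m(n)\to D(n)$ for every integer $n$. The function $D$ is bounded and monotone. Steps 2–5 prove that
$$D(-\infty)=D(+\infty).\tag{2}$$

Fix $\eta>0$, and choose $n_0$ with
$$D(-n_0)-D(-\infty)\le\eta,\qquad D(+\infty)-D(n_0)\le\eta.\tag{3}$$
Choose $n\ge n_0$ with $\mathrm{pr}\{\mathrm{Bin}(n,1/4)<n_0\}\le\eta$. Put $J=\{1,\dots,n\}$, $i=n+1$, $Y=X+B\tilde\beta_J$, and $Z_j=\beta_j+\tilde\beta_j$ for $j\in J$.

2\) We construct a function $U$ of $(Z_j)_{j\in J}$, with a finite range not depending on $m$, such that $q^U=\mathrm{pr}(\theta_i=1\mid Y,U)$ satisfies
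$$E(\theta_i-q^U)^2\le D(-n_0)+2\eta+o(1).\tag{4}$$
The law of $Z_j$ is bounded by $\delta_0+G+G*G$, so the choices below can be made independently of $p$.

2.1) Suppose that $G$ is purely atomic. Choose a finite set that contains $(Z_j)_{j\in J}$ with probability at least $1-\eta$. Let $U$ equal this vector when it lies in the set, and a dummy symbol otherwise. With probability at least $1-\eta$ we recover $X-B\beta_J$ from $(Y,U)$. The error is therefore at most $D_m(-n)+\eta$, which gives (4).

2.2) Suppose that $G\ge cH$, where $c>0$ and $H$ is a probability law with a density. By continuity of translation in $L^1$, there is $h>0$ such that shifts of size at most $h$ move $H$ by at most $\eta/(2n)$ in total variation. Let $[Z_j]$ be the point nearest to $Z_j$ in a finite grid, chosen so that $\max_j|Z_j-[Z_j]|\le h$ with probability at least $1-\eta/2$. Let $U$ record all the $[Z_j]$ and the set $J_0=\{j\in J:Z_j=0\}$. Since $(1-p)^2\ge1/4$, we have $\mathrm{pr}(|J_0|<n_0)\le\eta$.

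From $(Y,U)$ and independent $\zeta_j\sim H$, form
$$Y^\dagger=Y+\sum_{j\in J\setminus J_0}(\zeta_j-[Z_j])Be_j=B\beta^\dagger+W.$$
Condition on values of the $Z_j$ for which the rounding errors are at most $h$. Up to total variation $\eta/2$, the entries of $\beta^\dagger$ are then independent, equal to zero on $J_0$, with law $H$ on $J\setminus J_0$ and law $\pi$ elsewhere.

Now condition also on which columns of $B$ carry the labels in $J_0\cup\{i\}$. The labels in $J\setminus J_0$ occupy uniformly random positions among the remaining columns. Overwriting one random entry of an i.i.d. $\pi$ vector by a draw from $H$ changes its law by $O(m^{-1/2})$ in total variation. Indeed, the likelihood ratio is an average of i.i.d. variables with mean one, bounded by $1/(pc)$. Doing this at most $n$ times costs $o(1)$, as does the chance of repeating a position.

Thus the law of $\beta^\dagger$ is within $\eta/2+o(1)$ of the law of an i.i.d. $\pi$ vector set to zero on $J_0$. Apply to $Y^\dagger$ the function that defines $q_i^{-J_0}$, with $J_0$ treated as fixed. This function uses only the columns on which we conditioned. Its overall mean squared error is at most $ED_m(-|J_0|)+\eta+o(1)$, and (4) follows.

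3\) Put $q^Y=q_i^{+J}$. We show that $q^U$ and $q^Y$ change little when other effects are redrawn. Fix any integer $k\ge2$, and let $I=\{n+1,\dots,n+k\}$ and $K=I\setminus\{i\}$. A star denotes the value of a variable after $\beta_K$ and $\tilde\beta_K$ are exchanged.

By (3) and (4),
$$E(q^U-q_i^{-(J\cup K)})^2\le3\eta+o(1),\qquad E(q^Y-q_i^{+(J\cup K)})^2\le\eta+o(1).$$
The exchange preserves the joint law and leaves both $q_i^{-(J\cup K)}$ and $q_i^{+(J\cup K)}$ unchanged. Hence, for large $m$,
$$\|q^U-q^{U*}\|_2+\|q^Y-q^{Y*}\|_2\le6\eta^{1/2}.\tag{5}$$
The right side does not depend on $k$.

4\) We next compare the null and non-null cases at coordinate $i$. Write $T^U=1-q^U$ and $T^Y=1-q^Y$. Since $Eq^U=Eq^Y$,
$$a:=E(q^U-q^Y)_+=E(T^U-T^Y)_+.$$
Subscripts 0 and 1 denote the value of a variable when $\theta_i$ is set to 0 or 1, with $\mu_i$ and all other inputs held fixed. Let
$$r(u)=\mathrm{pr}(U=u\mid Y),\qquad \bar r(u)=\mathrm{pr}(U=u\mid Y-B\beta_{\{i\}}),$$
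and put $L=\log r(U)$ and $\Delta=L_1-L_0$. Because $x\log^2x\le1$ on $[0,1]$, $EL^2$ is at most the number of values of $U$. This number depends on neither $m$ nor $k$.

The effect $\beta_i$ is independent of $(U,Y-B\beta_{\{i\}})$, so $\bar r(u)=\mathrm{pr}(U=u\mid Y,\beta_i)$. On $\{\theta_i=0\}$, Bayes' formula gives $T^Ur(U)=T^Y\bar r(U)$, and all four factors are positive almost surely. With $\rho=T_0^Y/T_0^U$, it follows that $e^{L_1}/\bar r(U)=\rho e^\Delta$. For any $\phi=\phi(Y,U)\ge0$, therefore,
$$pE(\phi_1\rho e^\Delta)=E\Big\{\theta_i\phi\frac{r(U)}{\bar r(U)}\Big\}\le E\Big\{\theta_i\sum_ur(u)\phi(Y,u)\Big\}=E(q^Y\phi).\tag{6}$$
Taking $\phi=1$ gives $E(\rho e^\Delta)\le1$. Also $E\rho^{-1}\le E(1/T_0^Y)\le1/(1-p)\le2$. By the Cauchy–Schwarz inequality,
$$Ee^{\Delta/2}\le2^{1/2}.\tag{7}$$

Fix $0<\tau<1$, and set
$$\phi=\min\Big\{1,\frac{(q^U-q^Y)_+}{\tau}\Big\},\qquad \psi=\min\Big\{1,\frac{T^Y}{T^U\vee\tau}\Big\},\qquad \omega=\phi_1\psi_0\in[0,1].$$
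We have $\psi_0\le\rho$ and $E(q^U\phi)=pE\phi_1$. Hence (6) yields
$$a-\tau\le E\{\phi(q^U-q^Y)\}\le pE(\phi_1-\omega e^\Delta)\le pE(1-\psi_0)+pE\{\omega(1-e^\Delta)\}.$$
On the other hand, $(1-p)E(1-\psi_0)=E\{T^U(1-\psi)\}\le a+\tau$. Combining the two,
$$\frac{1-2p}{1-p}\,a\le2\tau+pE\{\omega(1-e^\Delta)\}.\tag{8}$$
The coefficient on the left is where the threshold $1/2$ enters.

5\) We bound the last term of (8). The idea, in the spirit of Aizenman and Wehr [1], is that a log likelihood of bounded size cannot respond systematically to many independent inputs.

Let $\mathcal G$ be generated by the order, $W$, $\mu$, $\tilde\beta_J$ and $(\theta_l)_{l\notin I}$, and put $\bar\omega=E(\omega\mid\mathcal G)$. The variable $\omega$ does not depend on $\theta_i$, so its average over $\beta_K$ is $\mathcal G$-measurable. The projection property and Jensen's inequality then give $\|\omega-\bar\omega\|_2\le\|\omega-\omega^*\|_2$.

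Both $\phi$ and $\psi$ are $\tau^{-1}$-Lipschitz in each of $q^U$ and $q^Y$. Fixing $\theta_i$ increases an $L^2$ norm by a factor of at most $p^{-1/2}$. By (5),
$$\|\omega-\bar\omega\|_2\le12\tau^{-1}(\eta/p)^{1/2}.\tag{9}$$

For $l\in I$, define $\bar\omega^{(l)}$ as above with $l$ in place of $i$. Given $\mathcal G$, the $\theta_l$, $l\in I$, are i.i.d. Bernoulli$(p)$. By symmetry of the labels and the Cauchy–Schwarz inequality,
$$kp(1-p)\,|E(\bar\omega\Delta)|=\Big|E\Big\{L\sum_{l\in I}\bar\omega^{(l)}(\theta_l-p)\Big\}\Big|\le\|L\|_2\{kp(1-p)\}^{1/2}.\tag{10}$$

For $t\ge1$, let $g(x)=\max(1-e^x,-t)$. Then $|g|\le t$ and
$$1-e^x\le g(x)\le-x+(x-t)_+\le-x+e^{(x-t)/2}.$$
Using (7), (9) and (10),
$$E\{\omega(1-e^\Delta)\}\le E\{\bar\omega g(\Delta)\}+t\|\omega-\bar\omega\|_2\le\frac{\|L\|_2}{\{kp(1-p)\}^{1/2}}+2e^{-t/2}+\frac{12t}{\tau}\Big(\frac\eta p\Big)^{1/2}.$$
Insert this in (8), let $m\to\infty$, and then let $k\to\infty$. For a constant $C'$ depending only on $\lim p$,
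$$\limsup a\le C'\big(\tau+e^{-t/2}+t\eta^{1/2}/\tau\big).$$
Now $D_m(n)-E(\theta_i-q^U)^2=E(q^U-q^Y)^2\le2a$. With (3) and (4), this gives
$$D(+\infty)-D(-\infty)\le4\eta+2C'\big(\tau+e^{-t/2}+t\eta^{1/2}/\tau\big).$$
Let $\eta\to0$, and then $\tau\to0$ and $t\to\infty$. This proves (2).

6\) It remains to pass from (2) to the number of false discoveries. Let $n$ now be arbitrary and $J=\{1,\dots,n\}$, which is a simple random sample of the hypotheses. The statistic $(m/n)\sum_{j\in J\cap R}\theta_j$ is a function of $(X,\beta_J)$ and estimates $\mathrm{TP}(R)$ with mean squared error at most $m^2/n$. The conditional mean of $\mathrm{TP}(R)$ given $(X,\beta_J)$ does at least as well.

For $l\notin J$ we have $E(\theta_l\mid X,\beta_J)=q_l^{-J}$. Orthogonality and the Cauchy–Schwarz inequality therefore give
$$E\Big\{\mathrm{TP}(R)-\sum_{l\in R}q_l\Big\}^2\le\frac{m^2}{n}+mn+m^2\{D_m(0)-D_m(-n)\}.$$
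By (2), and because $n$ is arbitrary, the left side is $o(m^2)$. Since $s$ is of order $m$, the theorem follows. $\square$

**Proof of Theorem 2.** Let $1\le k\le s$, $\lambda=k/m$ and $\gamma=k/s$. Define $\xi$, $A$ and $X'$ as in the procedure above. Put $\beta'=\beta+\xi$ and $\theta_i'=1(\beta_i'\ne0)$, so that $X'=B\beta'+W$.

1\) We show that the added signals hardly change the joint law. The law of $\beta'_i$ is within $p\lambda$ in total variation of $(1-p')\delta_0+p'G$, where $p'=p+\lambda(1-p)$. The Kullback–Leibler divergence of the latter law from $\pi$ is at most $\lambda^2/p$. By Pinsker's inequality and Assumption (C),
$$d_{TV}\{(\beta',X'),(\beta,X)\}\le mp\lambda+(m\lambda^2/p)^{1/2}=k\kappa.\tag{11}$$

2\) We show that they hardly change the oracle statistics:
$$\mathrm{pr}\{\|q(X')-q(X)\|^2>\epsilon^2s\}\le11k\kappa/\epsilon^2.\tag{12}$$
Here $\|\cdot\|$ is the Euclidean norm, and $q(\cdot)$ is any version with values in $[0,1]^m$.

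Let $Q(x)=\sum_iq_i(x)$ and $\tilde q(x)=q(x)1\{Q(x)\le2s\}$. The variable $Q(X)$ has mean $s$ and variance at most $s$. Hence $\mathrm{pr}\{Q(X)>2s\}\le1/s$ and $E[Q(X)1\{Q(X)>2s\}]\le2$. With $\mathcal D=E\|\theta-q(X)\|^2$, it follows that $E\|\theta-\tilde q(X)\|^2\le\mathcal D+2$.

The loss $\ell=\|\theta'-\tilde q(X')\|^2$ is at most $|\theta'|+2s$, so
$$\ell\le\min(\ell,5s)+(|\theta'|-3s)_+.$$
The last term has mean at most 1, because $|\theta'|$ is binomial with mean at most $2s$. By (11), $E\ell\le\mathcal D+3+5sk\kappa$. Since $E(\theta\mid X,\xi)=q(X)$, and $\theta'$ agrees with $\theta$ off $A$,
$$E\|\tilde q(X')-q(X)\|^2=E\|\theta-\tilde q(X')\|^2-\mathcal D\le k+3+5sk\kappa\le9sk\kappa.$$
Also $\mathrm{pr}\{Q(X')>2s\}\le1/s+k\kappa\le2k\kappa$. Markov's inequality gives (12).

3\) We show that the added signals act as a sample of the real ones. Put
$$Y_i=\theta_i-1(i\in A)/\gamma,\qquad b_i=E(Y_i\mid\beta_i'),\qquad Z_i=Y_i-b_i.$$
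The signed measure $E(Y_i;\beta_i'\in\cdot\,)$ equals $p(p-\lambda)(G-G*G)$. Consequently
$$E\sum_i|b_i|\le2ps,\qquad|Z_i|\le2/\gamma,\qquad\sum_iEZ_i^2\le2s/\gamma.\tag{13}$$

Let $R'=R(X')$ and $e=\sum_{i\in R'}Y_i$. Given $(\beta',W)$, the set $R'$ is fixed and the $Z_i$ are independent and centered. By Jensen's inequality, including the $Z_i$ with $i\notin R'$ can only increase the mean of a convex function of their sum. Thus
$$E(|e|-\epsilon s)_+\le2ps+E\Big(\Big|\sum_{i=1}^mZ_i\Big|-\epsilon s\Big)_+\le2s\big(p+e^{-\epsilon^2k/11}\big).$$
The last step uses the Cauchy–Schwarz inequality and Bernstein's bound $\mathrm{pr}(|\sum_iZ_i|>\epsilon s)\le2e^{-3\epsilon^2k/16}$.

Both $A$ and $R'$ are functions of $(X,\xi)$, so
$$\mathrm{TP}(R')-\sum_{i\in R'}q_i(X)=e-E(e\mid X,\xi).$$
With $w=(|e|-\epsilon s)_+$, the right side is at most $2\epsilon s+w+E(w\mid X,\xi)$ in absolute value. It therefore exceeds $3\epsilon s$ in absolute value with probability at most $4(p+e^{-\epsilon^2k/11})/\epsilon$.

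4\) We combine these bounds. Replacing $\theta$ by $\theta'$ changes $\mathrm{TP}(R')$ by at most $|A|$, and $\mathrm{pr}(|A|>\epsilon s)\le k\kappa/\epsilon$. Outside the event in (12), replacing $q(X)$ by $q(X')$ changes the sum over $R'$ by at most $\epsilon(s|R'|)^{1/2}$. The resulting quantity depends only on $(\beta',X')$. By (11),
$$\mathrm{pr}\{\mathcal E(R)>5\epsilon\}\le17k\kappa/\epsilon^2+4e^{-\epsilon^2k/11}/\epsilon.$$
Take $k=11\epsilon^{-2}\log(1/\kappa)$. If this exceeds $s$, then $k\kappa>1$ and the inequality holds trivially. Replacing $\epsilon$ by $\epsilon/5$ completes the proof. $\square$

**Proof of Theorem 3.**

1\) When $|R_\alpha|\ge\epsilon s$, Theorem 1 shows that $\mathrm{FDP}(R_\alpha)$ is within $o_P(1)$ of the average of $T_{OR,i}$ over $R_\alpha$. This average is at most $\alpha$. By maximality, it is at least $\alpha-1/|R_\alpha|$ when $|R_\alpha|<m$. This proves the first two claims.

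2\) On the event in (1), $\epsilon s<|R|\le|\theta|/(1-\alpha)=O_P(s)$. By Theorem 1, apart from an event of vanishing probability, the average of $T_{OR,i}$ over $R$ is at most $\alpha$. Let $S$ consist of the $|R|$ hypotheses with the smallest $T_{OR,i}$. Then $S\subset R_\alpha$ and $\sum_Sq_i\ge\sum_Rq_i$. Applying Theorem 1 to $S$ and to $R$ gives
$$\mathrm{TP}(R_\alpha)\ge\mathrm{TP}(S)\ge\mathrm{TP}(R)-o_P(s).$$
Hence the probability in (1) tends to zero. All the bounds are uniform. $\square$

**Proof of Theorem 4.**

1\) For (i), let $G$ put mass $1/(2p)$ at 1 and the rest at 2, so that $\beta_i$ is odd with probability $1/2$. Put $W_i=\zeta+2\nu_i$, where the $\nu_i$ are i.i.d. uniform on $\{1,\dots,m^2\}$. The independent variable $\zeta\in\{0,1\}$ has $\mathrm{pr}(\zeta=0)=\alpha/\{2(1-p)\}<1/2$.

With probability $1-O(1/m)$, all $\nu_i$ lie in $\{3,\dots,m^2-2\}$. The likelihood of $X$ is then the same for both values of $\zeta$, and
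$$\mathrm{pr}(\theta_i=0\mid X,\zeta)=2(1-p)\,1(X_i\equiv\zeta\bmod2).$$
Thus $T_{OR,i}=\alpha$ for even $X_i$ and $T_{OR,i}>\alpha$ for odd $X_i$, so $R_\alpha=\{i:X_i\text{ even}\}$. This set has $m/2+o_P(m)$ elements. It contains every null if $\zeta=0$ and no null if $\zeta=1$.

2\) For (ii) we use isolation by random hashing [12]. Let $n=\lfloor s\rfloor$ and $N=\binom mn$. By Stirling's formula, $\mathrm{pr}(|\theta|=n)\ge c_0s^{-1/2}$. Choose a prime $P\in[4N,8N]$, so that $P>m$, and let $v$ be uniform on $\mathbb Z_P^m$. All congruences are modulo $P$.

Fix $\theta$ with $|\theta|=n$, and let $\theta'$ range over the other binary vectors of weight $n$. The differences $\theta'-\theta$ have distinct nonempty supports, so the variables $v^{\mathrm T}(\theta'-\theta)$ are uniform and pairwise independent. For large $m$, at least $N/2$ of the $\theta'$ share at most $n/10$ ones with $\theta$, since the mean overlap is at most $pn$.

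Let $F$ be the event that $|\theta|=n$, one of these distant $\theta'$ has $v^{\mathrm T}(\theta'-\theta)\equiv1$, and no other $\theta'$ gives 0 or 1. Then
$$\mathrm{pr}(F\mid|\theta|=n)\ge\frac N{2P}\Big(1-\frac{2N}P\Big)\ge\frac1{32}.$$
Fix a $v$ that achieves this bound. It is not a constant vector.

3\) Let $W$ take values in $\{1,\dots,KP\}^m$, with mass function proportional to
$$1\Big(\sum_iw_i\equiv0\Big)\big\{(1-\alpha)1(v^{\mathrm T}w\equiv0)+\alpha1(v^{\mathrm T}w\equiv1)\big\}.$$
Then $\mathrm{pr}(v^{\mathrm T}W\equiv1)=\alpha$. The probability that some $W_i$ equals 1 or $KP$ is at most $2m/K$, which is below $\alpha/2$ for a large integer $K$.

Suppose that $F$ occurs, $v^{\mathrm T}W\equiv1$, and no $W_i$ is at the boundary. This has probability at least $c_0\alpha s^{-1/2}/64$. The posterior then puts mass $1-\alpha$ on $\theta'$ and mass $\alpha$ on $\theta$. Hence $R_\alpha$ contains the support of $\theta'$, and $V(R_\alpha)\ge0.9n$. Also $(1-\alpha)|R_\alpha|\le\sum_iq_i=n$. Therefore $\mathrm{FDP}(R_\alpha)\ge0.9(1-\alpha)>2/3$. $\square$

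**Proof of Theorem 5.** We keep the notation $\lambda,\gamma,\beta'$ from the proof of Theorem 2.

1\) For (i) we use a martingale bound along each ranking, as in [8]. Call $i$ *artificial* if $\beta_i=0\ne\xi_i$, and *real* if $\beta_i\ne0=\xi_i$. Since $\lambda\le p\le p^*$ and $pG\le p^*G^*$,
$$(1-p^*)\lambda G\le\gamma(1-\lambda)p^*G^*.$$
Given $\beta_i'$, the probability that $i$ is artificial is thus at most $\gamma$ times the probability that it is real.

Let $a(S)$ count the artificial indices in $S$. The number of real ones is $\mathrm{TP}(S\setminus A)$. Given $(\beta',W)$, the rankings are fixed and the types of the indices are independent. Hence
$$(1+\epsilon)^{a(S)}(1-\gamma\epsilon)^{\mathrm{TP}(S\setminus A)}$$
is a nonnegative supermartingale along each ranking. With probability at least $1-Me^{-\epsilon^2k}$, it stays below $e^{\epsilon^2k}$ along all of them. We have $\log(1+\epsilon)\ge\epsilon(1-\epsilon/2)$ and $\gamma\epsilon\le-\log(1-\gamma\epsilon)\le\gamma\epsilon/(1-\epsilon)$. On that event, therefore,
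$$\mathrm{TP}(S\setminus A)\ge(1-2\epsilon)a(S)/\gamma-\epsilon s.$$

The number of $i\in A$ with $\beta_i\ne0$ is binomial with mean $kp^*\le\epsilon k/8$. By the Chernoff bound, it exceeds $\epsilon k$ with probability at most $e^{-\epsilon k}$. Otherwise $a(S)\ge|S\cap A|-\epsilon k$. So with probability at least $1-(M+1)e^{-\epsilon^2k}$,
$$\mathrm{TP}(S\setminus A)\ge\hat N(S)\quad\text{for every segment }S.\tag{14}$$
This proves (i).

2\) The conditions of (ii) imply that $k\to\infty$, $\kappa\to0$ and eventually $p\le\epsilon/8$. Hence (14) holds with probability tending to one.

On the event in (ii), $\eta s<|R|=O_P(s)$. Let $S$ be the first $|R|$ indices of the oracle ranking of $X'$. Then $\sum_Sq_i(X')\ge\sum_Rq_i(X')$, and (12) gives
$$\sum_Sq_i(X)\ge\sum_Rq_i(X)-o_P(s).$$
The set $S$ is a randomized procedure based on $X$, so Theorem 2 yields $\mathrm{TP}(S)\ge\mathrm{TP}(R)-o_P(s)$.

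Apply Kolmogorov's maximal inequality given $(\beta',W)$. With (13), it shows that $\mathrm{TP}(S)-|S\cap A|/\gamma=o_P(s)$ uniformly along the oracle ranking. Thus
$$\hat N(S)\ge\mathrm{TP}(R)-o_P(s)\ge(1-\alpha)|S|+\eta^2s-o_P(s).$$
Apart from an event of vanishing probability, $S$ is therefore eligible in the last step of the procedure. By (14) and the choice of $\hat R$,
$$\mathrm{TP}(\hat R)\ge\hat N(S)\ge\mathrm{TP}(R)-o_P(s).\qquad\square$$
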